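# Common Randomness Generation from Heavy-Tailed Signals in Gaussian Noise with Little or No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labidi, Ezzine, Wiese, Deppe and Boche bounded the common randomness (CR) capacity of sources on Polish alphabets. We show how much CR can remain where their upper bound vanishes. The sender observes $n$ independent samples from an even, continuous, positive density that is regularly varying with index $-\alpha-1$, where $\alpha>0$. The receiver observes the same samples in Gaussian noise. With a noiseless one-way message of $r$ nats, where $r\to\infty$ and $r=o(n)$, we determine the largest amount of uniform CR at any fixed error probability, including its leading constant. For power-law tails it has order $r^\beta n^{1-\beta}\log(n/r)$, where $\beta=\alpha/(\alpha+2)$. Without communication the order is $n^{1-\beta}\log n$, and our bounds differ asymptotically by a factor $2^\beta<2$. We also determine the asymptotics of the CR capacity of these sources as the channel capacity tends to zero. Under the hypotheses of Labidi et al., zero CR capacity therefore implies no bound of the form $O(n^{1-\delta})$, and the CR capacity obeys no universal Hölder exponent.

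## I. Introduction

In the two-source model of CR generation, Alice and Bob observe correlated sequences, Alice sends a message, and both try to output the same random variable. Such a variable is a resource for identification, randomized coding and cryptography [1], [2].

Ahlswede and Csiszár [1] found the CR capacity of finite sources. Gaussian and countable sources were treated in [3], [4]. Labidi et al. [5] then considered sources on Polish alphabets with finite mutual information and a continuous conditional law. They bounded the CR capacity by the left and right limits of a single-letter function $L$ at the channel capacity, and asked about the points where these limits differ. The survey [6] lists these bounds as the known result for Polish alphabets. The bounds say nothing about how fast $L$ can vary. When the upper bound is zero, it says only that $n$ samples yield $o(n)$ bits.

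Much more is known for the classical sources. A finite source without a common part has zero CR capacity in the absence of communication [7], and does not even yield one reliable bit [8]. For such sources, and for nondegenerate Gaussian pairs, hypercontractivity [9] limits the uniform CR obtainable from $r$ transmitted bits to $O(1+r)$ at fixed error probability. Sharp forms for binary and Gaussian sources appear in [10]–[12]. For additive noise, Calmon, Polyanskiy and Wu [13] proved nonlinear data processing inequalities for the worst input under a moment constraint, a setting in which linear contraction fails. We know of no earlier determination of the CR obtainable from a fixed heavy-tailed source with sublinear communication.

Our main contribution is such a determination, for signals with regularly varying densities observed in Gaussian noise. These sources satisfy the hypotheses of [5]. A Cauchy signal, for example, has zero CR capacity without communication, yet $n$ samples yield $\Theta(n^{2/3}\log n)$ uniform common bits at any fixed error probability. Heavier tails bring the exponent arbitrarily close to one. For the same sources, the single-letter formula stays accurate far below linear communication: a message of $r\to\infty$ nats, $r=o(n)$, yields $(1+o(1))nL(r/n)$ nats of CR.

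The CR comes from the positions of the large samples, which are selected by a soft threshold. We implement the threshold by an exponential race, as in the Poisson matching lemma of Li and Anantharam [14]. The exact agreement probability of a race without a message appears in [15]. The advantage of smooth profiles over hard thresholds is familiar from Raz's counterexample to strong parallel repetition [16] and from spherical cubes [17]. For the converse we prove an isoperimetric estimate for the sets on which Alice's output is constant. It uses a triangular map in the spirit of Knothe [18], with an adaptive normalization that resembles the tensorization in Bobkov's inequality [19].

*Paper Outline:* Section II introduces the sources and the results that we quote. Section III contains the model and the main theorem. Section IV proves the lower and upper bounds, and Section V concludes.

## II. Preliminaries

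Logarithms are natural. We write $G$ for a standard normal variable, with distribution function $\Phi$ and density $\varphi$. The letter $C$ denotes constants that do not depend on the block length or on the scale parameters $s,t$ below.

### A. Heavy-Tailed Sources

**Definition 1.** A *heavy-tailed source of index $\alpha>0$* is a pair $(X,Y)$ with $Y=X+Z$, where $Z$ is standard normal and independent of $X$, and $X$ has an even, continuous, strictly positive density $p$ such that
$$\lim_{x\to\infty}p(cx)/p(x)=c^{-\alpha-1}\qquad\text{for all }c>0.$$

Examples are the Cauchy, Student and symmetric non-Gaussian stable laws. Other noise variances are covered by rescaling $X$. Put $\bar F(x)=\Pr\{|X|>x\}$ and $\langle x\rangle=\sqrt{1+x^2}$, and let $\nu(dx)=\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. We use three standard consequences of the uniform convergence theorem, Karamata's theorem and Potter's bounds [20, Ch. 1].

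- **(R1)** The limit in Definition 1 is locally uniform in $c$, and $\bar F(x)\sim2xp(x)/\alpha$. Hence $\bar F(x)\le C(1+x)p(x)$ for all $x\ge0$.
- **(R2)** For large $x$ and all $c\ge1$, $\bar F(cx)\le2c^{-\alpha/2}\bar F(x)$.
- **(R3)** If $f$ is bounded and continuous, and $|f(x)|\le Cx^{\alpha'}$ for some $\alpha'>\alpha$, then $\mathbb Ef(\langle X\rangle/s)/\bar F(s)\to\int f\,d\nu$ as $s\to\infty$.

For $t>0$, define a level $s=s(t)$ and a tail probability $\tau=\tau(t)$ by
$$\bar F(s)/s^2=t,\qquad \tau=\bar F(s). \tag{1}$$
Put $\beta=\alpha/(\alpha+2)$. As $t\downarrow0$, we have $s\to\infty$ and $\tau(ct)/\tau(t)\to c^\beta$.

### B. A Variational Constant

A *profile* is a continuous function $\theta:[0,\infty)\to\mathbb R$ that is locally absolutely continuous on $(0,\infty)$ and has $\theta(0)=0$. Define
$$\mathcal R(\theta)=\int\sin^2\theta\,d\nu,\qquad \mathcal E(\theta)=2\int(\theta')^2d\nu,\qquad \kappa=\kappa_\alpha=\sup_{\mathcal E(\theta)\le1}\mathcal R(\theta).$$
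Cauchy–Schwarz gives $\theta(x)^2\le\mathcal E(\theta)x^{\alpha+2}/(2\alpha(\alpha+2))$. Since $\sin^2\theta\le\min\{1,\theta^2\}$,
$$0<\kappa\le(1+\alpha/2)\big(2\alpha(\alpha+2)\big)^{-\beta}.$$
Replacing $\theta(x)$ by $\theta(cx)$ multiplies $\mathcal R$ by $c^\alpha$ and $\mathcal E$ by $c^{\alpha+2}$. Every profile therefore satisfies
$$\mathcal R(\theta)\le\kappa\,\mathcal E(\theta)^\beta. \tag{2}$$
Our results are expressed through the function
$$\Lambda(t)=\kappa\,\tau(t)\log\frac1{\tau(t)},\qquad\text{for which}\quad \lim_{t\downarrow0}\frac{\Lambda(ct)}{\Lambda(t)}=c^\beta. \tag{3}$$

### C. Quoted Results

Let $E^h$ be the closed Euclidean $h$-neighborhood of a Borel set $E\subseteq\mathbb R^n$, and let $Z^n$ be a standard Gaussian vector.

- **Gaussian isoperimetry** [21]. We have $\Pr\{Z^n\in E^h\}\ge\Phi(\Phi^{-1}(\Pr\{Z^n\in E\})+h)$.
- **Gaussian shifts.** By the Neyman–Pearson lemma, $x\mapsto\Phi^{-1}(\Pr\{x+Z^n\in E\})$ is either $1$-Lipschitz or identically $\pm\infty$.
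- **Minimax theorem** [22]. Let $f(q,v)$ be real-valued, continuous and affine in $q$ on a compact convex set, and concave in $v$ on a convex set. Then $\sup_v\min_qf=\min_q\sup_vf$.

## III. System Model, Definitions and Main Results

### A. System Model and Definitions

Alice observes $X^n$ and Bob observes $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. In [5], Alice may use a memoryless channel $W$ of finite capacity $C(W)$ a total of $n$ times. The CR capacity $C_{CR}(P_{XY},W)$ is the largest entropy rate of a function of $X^n$, with at most exponentially many values, that Bob can recover with vanishing error probability. Let
$$L(t)=\sup\{I(U;X):\ U-X-Y,\ I(U;X)-I(U;Y)\le t\},$$
where $U$ takes values in a Polish space.

**Theorem 2** ([5]). *If the alphabets are Polish, $I(X;Y)<\infty$, and $x\mapsto P_{Y|X}(\cdot|x)$ is continuous, then*
$$\sup_{a>0}L(C(W)-a)\le C_{CR}(P_{XY},W)\le\inf_{a>0}L(C(W)+a).$$

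Heavy-tailed sources meet these hypotheses. Continuity is clear. By (R2), $\mathbb E\log(1+Y^2)<\infty$, and comparison with the Cauchy density gives $I(X;Y)\le\mathbb E\log[\pi(1+Y^2)\varphi(Z)]<\infty$. The constraint in $L$ can therefore be written as $I(U;X|Y)\le t$.

To measure sublinear amounts of CR we use a finite-length quantity.

**Definition 3.** An *$(n,M)$-protocol* consists of three Borel maps:

- Alice's output $K=K(X^n)$, which must be uniform on a finite set $\mathcal K$;
- a message $m(X^n)\in\{1,\dots,M\}$, delivered without noise;
- Bob's output $\hat K=\Psi(Y^n,m(X^n))\in\mathcal K$.

We write $H^*(n,M,\epsilon)$ for the supremum of $\log|\mathcal K|$ over protocols with $\Pr\{K\ne\hat K\}\le\epsilon$.

The case $M=1$ means no communication. Some uniformity requirement is needed at fixed $\epsilon$, since Alice could otherwise inflate $H(K)$ on an event of probability $\epsilon$.

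### B. Main Results

**Theorem 4.** *Let $(X,Y)$ be a heavy-tailed source of index $\alpha$, and fix $0<\epsilon<1$.*

1. *As $t\downarrow0$, $L(t)\sim\Lambda(t)$.*
2. *If $r_n=\log M_n$ satisfies $r_n\to\infty$ and $r_n=o(n)$, then*
$$H^*(n,M_n,\epsilon)\sim n\Lambda(r_n/n).$$
3. *With $z=\Phi^{-1}((1+\epsilon)/2)$,*
$$1\le\liminf_{n\to\infty}\frac{H^*(n,1,\epsilon)}{n\Lambda(z^2/n)}\le\limsup_{n\to\infty}\frac{H^*(n,1,\epsilon)}{n\Lambda(z^2/n)}\le2^\beta.$$

**Remark 5.** If $\bar F(x)\sim c_0x^{-\alpha}$, then as $r/n\to0$,
$$n\Lambda(r/n)\sim\beta\,\kappa_\alpha\,(c_0n)^{1-\beta}\,r^\beta\log(n/r).$$
For the standard Cauchy law, $\beta=1/3$ and $c_0=2/\pi$. Part 3 says that this formula also covers the absence of communication, with an effective message length between $z^2$ and $2z^2$ nats.

**Corollary 6.** *For every heavy-tailed source, $C_{CR}(P_{XY},W)\sim\Lambda(C(W))$ as $C(W)\downarrow0$. Moreover, for every $0<\delta<1$ there is a source that satisfies the hypotheses of Theorem 2 and has the following properties.*

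1. *The upper bound of Theorem 2 is zero when $C(W)=0$.*
2. *Without communication, $n^{1-\delta}$ nats of uniform CR can be generated with error probability tending to zero.*
3. *Every channel of sufficiently small positive capacity has $C_{CR}(P_{XY},W)\ge C(W)^\delta$.*

*Proof.* For $0<\eta<1$, Theorem 2 places the CR capacity between $L((1-\eta)C(W))$ and $L((1+\eta)C(W))$. The first claim follows from Part 1 and (3). For the rest, take a Student signal with $\beta<\delta$, use Remark 5, and let $\epsilon$ decrease to zero sufficiently slowly in Part 3. ∎

## IV. Proof of Theorem 4

### A. Proof of the Lower Bounds

We start with a one-shot bound. Let $\mathsf P_x$ and $\mathsf Q_y$ be distributions on a finite set $\mathcal U$ that depend measurably on $x,y\in\mathbb R^n$. Given $(X^n,Y^n)$, draw $U\sim\mathsf P_{X^n}$ and put
$$\imath=\log\frac{\mathsf P_{X^n}(U)}{P_U(U)},\qquad \ell=\log\frac{\mathsf P_{X^n}(U)}{\mathsf Q_{Y^n}(U)}.$$
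Let $\ell'$ be a conditionally independent copy of $\ell$ given $(X^n,Y^n)$, and let $\mathbb E_*$ denote expectation given $(X^n,Y^n)$.

**Lemma 7.** *For every $M$, finite set $\mathcal K$ and real $R$, there is an $(n,M)$-protocol with*
$$\Pr\{K=\hat K\}\ge S-\Pr\{\imath<R\}-\sqrt{|\mathcal K|e^{-R}},$$
*where*
$$S\ge\mathbb E\frac1{1+e^\ell/M}. \tag{4}$$
*If $M=1$ and all $\mathsf P_x,\mathsf Q_y$ have full support, then also*
$$S\ge\mathbb E\,\frac{(\mathbb E_*e^{-\ell/2})^2}{2-\mathbb E_*\min\{e^{-\ell},e^{-\ell'}\}}. \tag{5}$$

*Proof.* **Code Construction:** Draw a table of independent unit exponential variables $T_{u,m,k}$, indexed by $\mathcal U\times\{1,\dots,M\}\times\mathcal K$.

**Encoder:** Alice finds the triple that minimizes $T_{u,m,k}/\mathsf P_x(u)$. She outputs $k$ and sends $m$. The first component of her triple has law $\mathsf P_x$.

**Decoder:** Bob minimizes $T_{u,m,k}/\mathsf Q_y(u)$ over $(u,k)$ for the received $m$, and outputs $k$.

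**Agreement:** Fix $x,y$ and drop them from the notation. Both terminals choose a given triple exactly when every other table entry exceeds a fixed multiple of that triple's entry. Integrating over this entry and summing over the triples shows that they choose the same triple with probability
$$S(x,y)=\sum_{u:\,\mathsf P(u)\mathsf Q(u)>0}M\left[\frac{M-1}{\mathsf P(u)}+\sum_{u'}\max\Big\{\frac{\mathsf P(u')}{\mathsf P(u)},\frac{\mathsf Q(u')}{\mathsf Q(u)}\Big\}\right]^{-1}. \tag{6}$$
Put $S=\mathbb ES(X^n,Y^n)$. Bounding the maximum by the sum gives (4). For $M=1$, Cauchy–Schwarz gives
$$S(x,y)\ge\frac{\big(\sum_u\sqrt{\mathsf P(u)\mathsf Q(u)}\big)^2}{\sum_{u,u'}\max\{\mathsf P(u')\mathsf Q(u),\mathsf Q(u')\mathsf P(u)\}},$$
which is (5).

**Uniformity:** Call Alice's choice *good* if $\mathsf P_x(u)\ge e^RP_U(u)$. Given the table, let $\pi_k$ be the probability of a good choice with output $k$, and put $\pi=\sum_k\pi_k$. Then $\mathbb E\pi=\Pr\{\imath\ge R\}$.

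Run the encoder on two independent source blocks with the same table. The first choice is independent of the second block. By Markov's inequality, the two triples are therefore equal and good with probability at most $e^{-R}$. Given that they are distinct and good, their last components agree with probability at most $1/|\mathcal K|$. This is because the law of the table is invariant under permuting $k$ separately for each $(u,m)$. Hence
$$\mathbb E\sum_k\Big(\pi_k-\frac{\pi}{|\mathcal K|}\Big)^2=\mathbb E\sum_k\pi_k^2-\frac{\mathbb E\pi^2}{|\mathcal K|}\le e^{-R}.$$
Let $d$ be the total variation distance between the law of Alice's output, given the table, and the uniform law. Cauchy–Schwarz gives $\mathbb Ed\le\Pr\{\imath<R\}+\sqrt{|\mathcal K|e^{-R}}$. Fix a table for which the error probability plus $d$ is at most its average. Since $X^n$ has no atoms, Alice can make her output exactly uniform by changing it on a set of probability $d$. ∎

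**Choice of the test channel:** Fix $0<\eta<\min\{1,\kappa\}$. There is a nondecreasing profile $\theta$, smooth on $(0,\infty)$, such that:

- $\theta$ is a positive multiple of $x^{\alpha+2}$ near zero, and a constant smaller than $\pi/2$ near infinity;
- $\mathcal E:=\mathcal E(\theta)<1$ and $\mathcal R:=\mathcal R(\theta)>\kappa-\eta$.

To obtain it, replace a nearly optimal profile by $\min\{\pi/2,\int_0^x|\theta'|\}$. This neither decreases $\mathcal R$ nor increases $\mathcal E$. Multiply the derivative by $(1-1/j)\mathbf 1_{[1/j,j]}$ with $j$ large, and mollify it. By Fatou's lemma, the loss in $\mathcal R$ can be made arbitrarily small. Finally, add a small multiple of a smooth nondecreasing function that equals $x^{\alpha+2}$ near zero and is constant near infinity.

Let $t\downarrow0$, with $s,\tau$ as in (1). For real $x$, let $\mathsf P_x=\mathsf Q_x$ be the Bernoulli law with parameter $\sin^2\theta(\langle x\rangle/s)$. Its log-odds are
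$$\chi(x)=2\log\tan\theta(\langle x\rangle/s).$$
The form of $\theta$ gives $|\chi'(x)|\le C/\langle x\rangle$ and $|\chi''(x)|\le C/\langle x\rangle^2$, uniformly in $s$. Put
$$q=\mathsf P_X(1),\qquad\Delta=\chi(X)-\chi(Y),\qquad V=q(1-q)\Delta^2,\qquad D=D(\mathsf P_X\|\mathsf P_Y).$$
Here $\mathsf P_X$ and $\mathsf P_Y$ are the Bernoulli laws at the random points $X$ and $Y$.

For one sample, $\ell=D+(U-q)\Delta$. Its conditional variance is $V$, and its conditional third absolute central moment is at most $q|\Delta|^3$. The function $\psi(u)=\log(1+e^u)$ satisfies $|\psi'''|\le\psi'$ and $\psi'(u+h)\le e^{|h|}\psi'(u)$. Taylor's formula for $D=\psi(\chi(X)-\Delta)-\psi(\chi(X))+q\Delta$ thus gives
$$|D-V/2|\le q|\Delta|^3e^{|\Delta|}.$$
The same quantity bounds $V^2$.

Since $\langle x\rangle\le(1+|h|)\langle x+h\rangle$, we have $|\Delta|\le C|Z|$ as well as
$$|\Delta|\le\frac{C(1+|Z|)^2}{\langle X\rangle},\qquad|\Delta^2-Z^2\chi'(X)^2|\le\frac{C(1+|Z|)^6}{\langle X\rangle^3}.$$
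Moreover,
$$q(1-q)\chi'(X)^2=4s^{-2}\theta'(\langle X\rangle/s)^2\,(1-\langle X\rangle^{-2}).$$
By (R3), applied to $x^{-3}\sin^2\theta(x)$, we have $\mathbb E[q\langle X\rangle^{-3}]=O(\tau/s^3)=o(t)$. Applying (R3) also to $(\theta')^2$ and $x^{-2}(\theta')^2$, we obtain
$$\mathbb EV\sim2\mathcal Et,\qquad\mathbb E\big[q|\Delta|^3e^{|\Delta|}\big]=o(t),\qquad\mathbb ED\sim\mathcal Et. \tag{7}$$
The binary entropy of $q$ is at most $C\sqrt q$, so (R3) further gives
$$\Pr\{U=1\}\sim\mathcal R\tau,\qquad H(U|X)=O(\tau). \tag{8}$$

**Part 1:** By (7), $I(U;X|Y)\le\mathbb ED\le t$ for small $t$. By (8), $I(U;X)\sim\mathcal R\tau\log(1/\tau)$. Letting $\eta\downarrow0$ gives $\liminf L(t)/\Lambda(t)\ge1$.

**Parts 2 and 3:** Apply Lemma 7 to the product of $n$ test channels, with $t=r_n/n$ and $t=z^2/n$, respectively. In both cases $n\tau=nts^2\to\infty$. We have
$$\imath\ge\Big(\sum_iU_i\Big)\log\frac1{\Pr\{U_1=1\}}-\sum_i\log\frac1{\mathsf P_{X_i}(U_i)}.$$
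The first sum is binomial with mean $(\mathcal R+o(1))n\tau$. The last sum is nonnegative with mean $O(n\tau)$. Choose
$$R=(\kappa-\eta)n\tau\log(1/\tau),\qquad|\mathcal K|=\lceil e^{(1-\eta)R}\rceil.$$
Then both subtracted terms in Lemma 7 tend to zero. As $\eta$ is arbitrary, it remains to show that $\liminf S>1-\epsilon$.

By (7), $\operatorname{Var}(\sum_iV_i)=o(nt)$. The inequalities of Chebyshev and Markov give, in probability,
$$\frac1{nt}\sum_iV_i\to2\mathcal E,\qquad\frac1{nt}\sum_iD_i\to\mathcal E,\qquad\frac1{nt}\sum_iq_i|\Delta_i|^3\to0. \tag{9}$$
In Part 2, the centered sum $\sum_i(U_i-q_i)\Delta_i$ has variance $O(r_n)$. Thus $\ell/r_n\to\mathcal E<1$ in probability, and (4) gives $S\to1$.

In Part 3, put $z_0=z\sqrt{\mathcal E}<z$. By (9) and Lyapunov's theorem, the conditional law of $\ell$ converges weakly, in probability, to $\mathcal N(z_0^2,2z_0^2)$. For this limit law, the two inner expectations in (5) equal $e^{-z_0^2/4}$ and $2\Phi(-z_0)$. The ratio in (5) increases with both, and their integrands are nonnegative and continuous. Fatou's lemma along almost surely convergent subsequences therefore gives
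$$\liminf S\ge\frac{e^{-z_0^2/2}}{2\Phi(z_0)}\overset{(a)}{\ge}2\Phi(-z_0)>2\Phi(-z)=1-\epsilon.$$
For $(a)$, note that a standard planar Gaussian vector lies outside the square $[-z_0,z_0]^2$ with probability $4\Phi(z_0)\Phi(-z_0)$, and outside the inscribed disc with probability $e^{-z_0^2/2}$. This proves the lower bounds. ∎

### B. Proof of the Upper Bounds

We need three lemmas. The first turns the growth of neighborhoods into a bound on the agreement probability. For $v>0$, define
$$\Gamma(M,v)=\mathbb E\min\{1,Me^{-v^2/2-vG}\}.$$
Direct integration and the inequality $\min\{1,x\}\le\sqrt x$ give
$$\Gamma(1,v)=2\Phi(-v/2),\qquad\Gamma(M,v)\le\sqrt M\,e^{-v^2/8}. \tag{10}$$

**Lemma 8.** *Let $X^n$ have any law $\mu$ on $\mathbb R^n$, and let $Y^n=X^n+Z^n$ with $Z^n$ an independent standard Gaussian vector. Consider maps as in Definition 3, without requiring uniformity. Let $h_0>0$, and let $\mathcal G$ be a Borel set. Suppose that every compact $E\subseteq\mathcal G$ on which $K$ is constant satisfies*
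$$\mu(E^h)\ge e^{vh}\mu(E)\qquad(0\le h\le2h_0). \tag{11}$$
*Then*
$$\Pr\{K=\hat K,\ X^n\in\mathcal G\}\le\frac{\Gamma(M,v)}{\Pr\{|G-v|\le h_0\}}+\Pr\{|G|>h_0\}.$$

*Proof.* Put $f_{k,m}(x)=\Phi^{-1}(\Pr\{\Psi(x+Z^n,m)=k\})$, and define
$$\pi(u)=\mu\{x\in\mathcal G:f_{K(x),m(x)}(x)>u\},\qquad\omega(u)=\sum_{k,m}\mu\{f_{k,m}>u\}.$$
The probability to be bounded is $\int\varphi\pi$. Also $\int\varphi\omega=M$, since $\sum_{k,m}\Phi(f_{k,m})=M$.

The Lipschitz property of $f_{k,m}$, (11) and inner regularity give $\omega(u)\ge e^{v(u'-u)}\pi(u')$ for $-h_0\le u\le u'\le h_0$. The nonincreasing function $\rho(u)=\sup_{u\le u'\le h_0}e^{vu'}\pi(u')$ thus satisfies
$$\pi(u)\le e^{-vu}\rho(u)\le\omega(u)\qquad(|u|\le h_0).$$
Let $\bar\rho$ be the mean of $\rho$ on $[-h_0,h_0]$ with respect to the weight $\varphi(u)e^{-vu}$. The right-hand inequality gives
$$\bar\rho\le Me^{-v^2/2}/\Pr\{|G-v|\le h_0\}.$$
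Where $\bar\rho e^{-vu}>1$, use $\pi\le1$. The rest of $[-h_0,h_0]$ is empty or an interval ending at $h_0$, and there the weighted mean of $\rho$ is at most $\bar\rho$. Hence
$$\int_{-h_0}^{h_0}\varphi\pi\le\int\varphi(u)\min\{1,\bar\rho e^{-vu}\}\,du.$$
The claim follows because $\Gamma(cM,v)\le c\,\Gamma(M,v)$ for $c\ge1$. ∎

The second lemma is a dual form of (2), written in the variable $w=x^{-\alpha}$. In this variable $\nu$ becomes Lebesgue measure, and $|dx/dw|$ equals
$$\gamma(w)=\alpha^{-1}w^{-1-1/\alpha}.$$
Put $\lambda=2/(\beta\kappa)$.

**Lemma 9.** *For all $\eta,\bar w>0$ there are smooth functions $a,b$ on $(0,\infty)$, both zero near $0$, with $a$ constant and $b$ zero near infinity, such that*
$$\int_0^\infty\min\big\{2a'-a^2\gamma^2-\lambda\mathbf 1_{\{w\le\bar w\}},\ 2b'-b^2\gamma^2\big\}\,dw\ge2-\lambda(\kappa+\eta). \tag{12}$$

*Proof.* For measurable $q:(0,\infty)\to[0,1]$ and functions $a,b$ of the stated type, put
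$$\mathcal J(q;a,b)=\int\big[q(2a'-a^2\gamma^2)+(1-q)(2b'-b^2\gamma^2)\big]dw,\qquad\mathcal F(q)=\sup_{a,b}\mathcal J(q;a,b).$$
Suppose that $\mathcal F(q)<\infty$. Scaling $(a,b)$ shows that the linear form $\int[qa'+(1-q)b']$ has norm at most $\sqrt{\mathcal F(q)}$ with respect to $L^2(q\gamma^2)\oplus L^2((1-q)\gamma^2)$. By the Riesz representation theorem there are $f_1,f_0$ with $\int[qf_1^2+(1-q)f_0^2]\gamma^2\le\mathcal F(q)$ and
$$\int qa'=\int qf_1a\gamma^2,\qquad\int(1-q)b'=\int(1-q)f_0b\gamma^2.$$
So $q$ has a locally absolutely continuous version, with $q'=-qf_1\gamma^2=(1-q)f_0\gamma^2$. Consequently,
$$\int_{\{0<q<1\}}\frac{(q')^2}{q(1-q)\gamma^2}\,dw\le\mathcal F(q).$$
By Cauchy–Schwarz, $q'$ is integrable near infinity. Integration by parts against an $a$ with $a(\infty)=1$ then shows that $q(\infty)=0$.

It follows that $\theta(x)=\arcsin\sqrt{q(x^{-\alpha})}$ is a profile with $2\mathcal E(\theta)\le\mathcal F(q)$ and $\mathcal R(\theta)=\int q$. Its absolute continuity is seen by truncating $q$ to $[1/j,1-1/j]$ and letting $j\to\infty$. Inequality (2) and the convexity of $y^{1/\beta}$ give
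$$\mathcal F(q)\ge2\Big(\frac1\kappa\int q\Big)^{1/\beta}\ge2+\lambda\Big(\int_0^{\bar w}q-\kappa\Big).$$
The resulting bound also holds when $\mathcal F(q)=\infty$.

The functions $q$ form a weak\* compact convex subset of $L^\infty$. The expression $\mathcal J(q;a,b)-\lambda\int_0^{\bar w}q$ is continuous and affine in $q$, and concave in $(a,b)$. Its minimum over $q$ is the left side of (12). By the minimax theorem, the supremum of this minimum is at least $2-\lambda\kappa$. ∎

We will move source samples with the velocities $a$ and $b$. The third lemma keeps the total length of the motion within a fixed budget, while looking only at earlier samples.

**Lemma 10.** *Fix $C_1\ge1$ and $0<\eta_1<1/3$, and put $c^*=e^{2C_1/\eta_1^2}$. For all large $A$ there is a rule that chooses $c_i\in[0,c^*]$ as a Borel function of the real pairs $(g_j,d_j)_{j<i}$ and has the following property. Whenever a finite sequence satisfies*
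$$d_i\ge0,\quad|g_i|+d_i\le C_1,\quad\sum_i(|g_i|+d_i)\le C_1A,\quad\sum_i(2g_i-d_i)\ge A, \tag{13}$$
*we have*
$$\sum_ic_i^2d_i\le A,\qquad\sum_ic_ig_i\ge(1-2\eta_1)A.$$

*Proof.* Put $A_i=A-\sum_{j\le i}(2g_j-d_j)$ and $B_i=A-\sum_{j\le i}c_j^2d_j$. Let $i^*$ be the first index with $A_{i^*}\le\eta_1^2A$. Choose $c_i=\sqrt{B_{i-1}/A_{i-1}}$ for $i\le i^*$. Choose $c_i=0$ after $i^*$, and also whenever this formula is undefined or exceeds $c^*$.

Assume (13) and $\eta_1^2A\ge4C_1$. Then $i^*$ exists. Inductively, for $i\le i^*$,
$$B_i=B_{i-1}\Big(1-\frac{d_i}{A_{i-1}}\Big)>0,\qquad A_i=A_{i-1}\Big(1-\frac{2g_i-d_i}{A_{i-1}}\Big)>0,$$
and
$$\log\frac{B_i}{A_i}\le\sum_{j\le i}\frac{2|2g_j-d_j|}{\eta_1^2A}\le\frac{4C_1}{\eta_1^2}.$$
So the exceptional clause is never used, and $B_{i^*}>0$ gives the first claim. Taylor's formula gives
$$\sqrt{A_iB_i}=\sqrt{A_{i-1}B_{i-1}}-c_ig_i+O\big((|g_i|+d_i)^2/A\big),$$
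with a constant that depends only on $C_1$ and $\eta_1$. The errors sum to $O(1)$, and $\sqrt{A_{i^*}B_{i^*}}\le\eta_1A$. Thus $\sum_ic_ig_i\ge(1-\eta_1)A-O(1)$. ∎

We can now prove the general converse.

**Proposition 11.** *Let $(X,Y)$ be a heavy-tailed source. Suppose that $\inf_nv_n>0$, $v_n^2=o(n)$ and $\log M_n\le v_n^2$. If a sequence of $(n,M_n)$-protocols satisfies*
$$\liminf_{n\to\infty}\frac{\log|\mathcal K|}{n\Lambda(v_n^2/(2n))}>1,$$
*then $\Pr\{K=\hat K\}\le\Gamma(M_n,v_n)+o(1)$. The same holds along any subsequence of block lengths.*

*Proof.* Drop the index $n$. Take $t=v^2/(2n)$ and $s,\tau$ as in (1), and put
$$N=n\tau=v^2s^2/2,\qquad h_0=v\sqrt s.$$
Then $s,N,h_0\to\infty$. For some $\eta>0$ and all large $n$,
$$\log|\mathcal K|\ge(\kappa+4\eta)N\log(1/\tau).$$
Fix $0<\delta<1$, and give each sample the label $J_i=\operatorname{sgn}(X_i)\lfloor|X_i|/(\delta s)\rfloor$. We write $P$ for the probability mass functions of $K$ and the labels. Let $\mathcal G_1$ be the set of source blocks for which
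$$P(K\mid J^n)\le e^{-H_1},\qquad\text{where }H_1=\eta N\log(1/\tau).$$

**Step 1: Agreement is unlikely on $\mathcal G_1$.** Given $J^n$, the samples are independent and confined to intervals. We claim that, for large $n$, each conditional law is the image of a standard normal variable under a map with Lipschitz constant at most
$$\sigma=C_0\,\delta s\sqrt{\log(1/\tau)},$$
where $C_0$ depends only on $p$.

If the conditional distribution function is $F$, the increasing such map has derivative $\varphi(\Phi^{-1}(F(x)))/F'(x)$ at the preimage of $x$. For a nonzero label, (R1) gives $F'\ge1/(C\delta s)$, with $C$ depending only on $p$. For the label zero and $0\le x<\delta s$, we have $F'(x)\ge p(x)$ and $1-F(x)\le\bar F(x)/2$. On $(0,1/2]$, the function $\varphi(\Phi^{-1}(u))$ is increasing and at most $u\sqrt{2\log(1/u)}$. The derivative is therefore at most
$$\frac{\bar F(x)}{2p(x)}\sqrt{2\log\frac2{\bar F(x)}}\le C(1+x)\sqrt{\log(2/\tau)},$$
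by (R1). Symmetry completes the proof of the claim.

Fix the labels, and let $\mu_J$ be the conditional law of $X^n$. A compact set $E\subseteq\mathcal G_1$ on which $K$ is constant has $\mu_J(E)\le e^{-H_1}$. Gaussian isoperimetry gives
$$\mu_J(E^h)\ge\Phi\big(\Phi^{-1}(\mu_J(E))+h/\sigma\big).$$
Now $(\log\Phi)'(u)\ge-u$, $\Phi^{-1}(e^{-H_1})\sim-\sqrt{2H_1}$, and $h_0/\sigma=o(\sqrt{H_1})$. So for large $n$, (11) holds for $\mu_J$ with $v$ replaced by
$$\sqrt{H_1}/\sigma=D_\delta v,\qquad D_\delta=\frac{\sqrt{\eta/2}}{C_0\delta}.$$
Apply Lemma 8 and (10), and average over the labels. For $\delta$ so small that $D_\delta>2$, this gives
$$\limsup_n\Pr\{K=\hat K,\ X^n\in\mathcal G_1\}\le\exp\Big(-\frac{D_\delta^2-4}{8}\inf_nv_n^2\Big). \tag{14}$$
The right side tends to zero as $\delta\downarrow0$.

**Step 2: Outside $\mathcal G_1$, the output predicts the positions of many large samples.** Put $\tau'=\bar F(\delta s)$, so that $\tau'\ge\tau$ and $\tau'\sim\delta^{-\alpha}\tau$. Define
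$$\pi_i=\Pr\{J_i\ne0\mid K,J^{i-1}\},\qquad\mathcal S=\{i:\pi_i>\tau'\log(1/\tau)\}.$$
Markov's inequality gives $\mathbb E|\mathcal S|\le n/\log(1/\tau)=o(n)$.

Since $K$ is uniform, outside $\mathcal G_1$ we have
$$\sum_i\log\frac{P(J_i\mid K,J^{i-1})}{P(J_i)}=\log\frac{P(K\mid J^n)}{P(K)}\ge(\kappa+3\eta)N\log\frac1\tau.$$
A summand with $J_i=0$ is at most $-\log(1-\tau')\le2\tau'$. A summand with $J_i\ne0$ is at most
$$\mathbf 1_{\{i\in\mathcal S\}}\log\frac1\tau+\log\log\frac1\tau+\log\frac{\tau'}{P(J_i)}.$$
By (R2), $\Pr\{|J_1|\ge j\mid J_1\ne0\}\le2j^{-\alpha/2}$. So $\log|J_1|$ has bounded conditional mean, and $H(J_1\mid J_1\ne0)=O(1)$. The terms other than the indicator terms are nonnegative, and their total has expectation at most
$$n\tau'\big(\log\log(1/\tau)+O(1)\big)=o(N\log(1/\tau)).$$
By Markov's inequality, with probability $1-o(1)$ either $X^n\in\mathcal G_1$ or
$$\#\{i\in\mathcal S:|X_i|\ge\delta s\}\ge(\kappa+2\eta)N. \tag{15}$$

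**Step 3: Choice of velocities.** The variables $w_i=\bar F(|X_i|)/\tau$ are independent, uniform on $(0,1/\tau)$, and independent of the signs of the $X_i$. Write $|X_i|=x_s(w_i)$, where $x_s(w)=\bar F^{-1}(\tau w)$. By (R1),
$$\frac{|x_s'(w)|}s=\frac{\bar F(x_s(w))}{2sw\,p(x_s(w))}\longrightarrow\gamma(w)$$
locally uniformly on $(0,\infty)$. For $w$ bounded away from zero we have $x_s(w)\le Cs$, so this ratio is also at most $C/w$.

Take $a,b$ from Lemma 9 with $\bar w=2\delta^{-\alpha}$, and choose $w_0>0$ such that both vanish on $(0,w_0]$. For large $n$, every index counted in (15) has $w_i\le\bar w$. Put $\gamma_n(w)=0$ for $w<w_0$, and otherwise
$$\gamma_n(w)=s^{-1}\sup\{|x_s'(u)|:\ 0<u<1/\tau,\ |u-w|\le1/s\}.$$
For $w\ge w_0$ we then have $\gamma_n(w)\to\gamma(w)$ and $\gamma_n(w)\le C/w$. Define
$$\xi_i(w)=\begin{cases}(1-\tau w)\,a(w),&i\in\mathcal S,\\ b(w),&i\notin\mathcal S,\end{cases}\qquad g_i=\xi_i'(w_i),\qquad d_i=\xi_i(w_i)^2\gamma_n(w_i)^2.$$
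For large $n$, each $\xi_i$ vanishes at both ends of $(0,1/\tau)$. For $i\in\mathcal S$ we have $|\xi_i|\le|a|$ and $|\xi_i'-a'|\le C\tau$.

Let $f_n$ be the integrand in (12) with $\gamma_n$ in place of $\gamma$. Then
$$\sum_i(2g_i-d_i)\ge\sum_if_n(w_i)+\lambda\,\#\{i\in\mathcal S:w_i\le\bar w\}-C\tau|\mathcal S|. \tag{16}$$
Since $|f_n(w)|\le C\min\{1,w^{-2}\}$, the first sum on the right has variance $O(N)$. By dominated convergence and (12), its mean is at least $(2-\lambda(\kappa+\eta)-o(1))N$. Also $\tau|\mathcal S|/N\to0$ in probability. Finally,
$$|g_i|+d_i\le C\min\{1,w_i^{-2}\}+C\tau,$$
and Chebyshev's inequality gives $\sum_i\min\{1,w_i^{-2}\}\le3N$ with probability $1-o(1)$.

Put $A=(2+\lambda\eta/2)N$. Let $\mathcal G_2$ be the set of source blocks for which (13) holds, with a sufficiently large constant $C_1$. By (15), (16) and the estimates above,
$$\Pr\{X^n\notin\mathcal G_1\cup\mathcal G_2\}\to0. \tag{17}$$

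**Step 4: Growth of neighborhoods on $\mathcal G_2$.** Let $\mu$ be the law of $X^n$. Fix $0<\eta_1<1/3$ with $(1-3\eta_1)^2(2+\lambda\eta/2)\ge2$, and fix an output value $k$.

For every block $x$, define $\mathcal S,\xi_i,g_i,d_i$ as above with $K$ replaced by $k$, setting $\pi_i=0$ if the conditioning event is null. Let $c_i$ be given by Lemma 10. Both $c_i$ and the function $\xi_i$ depend only on $x_1,\dots,x_{i-1}$.

For $0\le h\le2h_0$, put $\zeta=h/(s\sqrt A)$. Since $\sqrt A\ge vs$, we have $\zeta\le2s^{-3/2}$. Let $\mathsf T$ be the map that keeps all signs and acts by
$$w_i\longmapsto w_i+\zeta c_i\xi_i(w_i).$$
For large $n$ and fixed earlier coordinates, this is an increasing diffeomorphism of $(0,1/\tau)$ that moves no point by more than $1/s$. Changing variables one coordinate at a time, starting with the last, gives
$$\mu(E^h)=\int\mathbf 1_{E^h}(\mathsf Tx)\prod_i(1+\zeta c_ig_i)\,\mu(dx). \tag{18}$$

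Let $E\subseteq\mathcal G_2$ be compact with $K=k$ on $E$, and let $x\in E$. Lemma 10 and the definition of $\gamma_n$ give
$$\|\mathsf Tx-x\|^2\le\zeta^2s^2\sum_ic_i^2d_i\le h^2,$$
so $\mathsf Tx\in E^h$. Moreover, for large $n$,
$$\sum_i\log(1+\zeta c_ig_i)\overset{(a)}{\ge}\zeta\sum_ic_ig_i-\zeta^2\sum_ic_i^2g_i^2\overset{(b)}{\ge}(1-3\eta_1)\zeta A\overset{(c)}{\ge}\frac{h\sqrt{2N}}s=vh.$$
Here $(a)$ uses $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Step $(b)$ uses Lemma 10, $\sum_ic_i^2g_i^2=O(A)$ and $\zeta\to0$. Step $(c)$ uses the choice of $\eta_1$. These estimates are uniform in $k$, $x$ and $h$.

By (18), condition (11) holds on $\mathcal G_2$. Since $h_0-v\to\infty$, Lemma 8 gives
$$\Pr\{K=\hat K,\ X^n\in\mathcal G_2\}\le\Gamma(M,v)+o(1).$$
Combining this with (14) and (17), and then letting $\delta\downarrow0$, proves the proposition. ∎

It remains to deduce the three upper bounds.

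**Part 2:** Fix $\eta>0$ and take $v_n^2=2(1+\eta)r_n$. Then
$$\Gamma(M_n,v_n)=\mathbb E\min\{1,e^{-\eta r_n-v_nG}\}\to0.$$
By Proposition 11 and (3), $\limsup H^*(n,M_n,\epsilon)/(n\Lambda(r_n/n))\le(1+\eta)^\beta$. Let $\eta\downarrow0$.

**Part 3:** Take a constant $v>2z$. By (10), $\Gamma(1,v)<1-\epsilon$. Proposition 11 and (3) bound the limit superior in Part 3 by $(v^2/(2z^2))^\beta$. Let $v\downarrow2z$.

**Part 1:** Suppose that $L(t_j)>(1+\eta)\Lambda(t_j)$ for some $\eta>0$ and $t_j\downarrow0$. Choose $U_j$ with $U_j-X-Y$ and
$$I(U_j;X)>(1+\eta)\Lambda(t_j),\qquad I(U_j;X|Y)\le t_j.$$
We may take $U_j$ finite, since quantizing it approximates the first quantity and does not increase the second.

Apply Lemma 7 to the products of $P_{U_j|X}$ and $P_{U_j|Y}$. For fixed $j$, the law of large numbers gives $\imath/n\to I(U_j;X)$ and $\ell/n\to I(U_j;X|Y)$. Hence, for all large $n$,
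$$H^*\big(n,\lceil e^{(1+\eta)nt_j}\rceil,1/2\big)\ge(1+\eta)n\Lambda(t_j).$$
Choose increasing block lengths $n_j$ for which this holds and $n_jt_j\to\infty$. By Part 2, the left side is then $((1+\eta)^\beta+o(1))n_j\Lambda(t_j)$. This is a contradiction because $\beta<1$. The proof of Theorem 4 is complete. ∎

**Remark 12.** The constant $2^\beta$ in Part 3 cannot be lowered uniformly in $\epsilon$. For $M=1$, formula (6) gives $S(x,y)\ge\frac12\sum_u\min\{\mathsf P(u),\mathsf Q(u)\}$, so $S\ge\frac12\mathbb E\min\{1,e^{-\ell}\}$. For $\epsilon>1/2$, put $z_1=\Phi^{-1}(\epsilon)$ and repeat the proof of the lower bound with $t=2z_1^2/n$. Then
$$\liminf S\ge\Phi(-z_1\sqrt{\mathcal E})>1-\epsilon.$$
The limit inferior in Part 3 is thus at least $(2z_1^2/z^2)^\beta$, which tends to $2^\beta$ as $\epsilon\uparrow1$.

## V. Conclusions

We studied signals with even, continuous, positive, regularly varying densities observed in Gaussian noise. We determined the leading term of the uniform CR for every unbounded sublinear one-way message length, and of the CR capacity over weak channels. These sources show that the hypotheses of [5] allow neither a polynomial improvement of the $o(n)$ converse nor a universal Hölder exponent for the CR capacity.

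Without communication, our bounds fix the order of growth but leave a factor of at most $2^\beta$ in the leading constant. That constant remains open, as do the effects of interaction and of non-Gaussian noise.
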